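# On Backpropagation through Blackbox Lattice Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a constant number of forward calls determines the Jacobian of a blackbox simulator that applies one analytic local rule everywhere on a periodic lattice. The rule is unknown, its steps may be implicit, most of its state may be hidden, and the Jacobian may be dense. We assume that the steps are well posed, that the state update is nondegenerate, and that the same components are output at every site and step. Then, at almost every initial state and input, $k$ exact random directional derivatives give the Jacobian of the whole trajectory, where $k$ is independent of the lattice size and the time horizon. Our bound on $k$ is a high-degree polynomial in the number of variables per site. Backpropagation reduces to one convex program, whose sensitivity to noise depends on the instance. For inhomogeneous local systems on graphs of polynomial growth, one independent Gaussian readout per site also gives a constant number of calls, with polynomially bounded conditioning.

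## 1 Introduction

Reverse-mode automatic differentiation returns a gradient for the price of a few function evaluations, however many inputs there are. Choromanski and Sindhwani [5] asked how much of this survives when a node $f:\mathbb R^n\to\mathbb R^m$ of the computation graph can only be run forward. A *call* along a direction $\mathbf d$ measures the Jacobian $\mathbf J=\nabla f(\mathbf x)$ through

$$\tfrac1\epsilon\,[f(\mathbf x+\epsilon \mathbf d)-f(\mathbf x)]\approx \mathbf J\mathbf d,$$

and is *exact* if it returns $\mathbf J\mathbf d$. Backpropagation needs $\mathbf J^T\mathbf p$. Without structure this takes $n$ calls, and many related tasks are equally limited without a transpose [14].

Physics engines are a central motivation in [5], and the main structure exploited there is sparsity. Graph coloring [7], elimination [16] and regression [1] all need at least as many calls as there are nonzeros in a row of $\mathbf J$. A simulator, however, has sparse *equations*, and these need not give a sparse Jacobian. One implicit solve can couple every site to every other, and one hidden state variable can couple every time to all earlier times.

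Existing methods for dense Jacobians use other assumptions. Elliptic solution operators can be approximated from polylogarithmically many products if they are self-adjoint or the adjoint is available [18]. Forward products alone give algebraic rates under global regularity [3], and polylogarithmic query counts for asymptotically smooth kernels [11]. Twin models are fitted to the full space-time state [4]. Partially observed trajectories can be linearized by autoregressive models [12], under an observability condition that requires at least as many regressors as the total state dimension.

This paper shows that locality and homogeneity of the hidden equations suffice. We need no ellipticity, symmetry, decay or observability. Unlike [3, 11, 18], we work with discrete systems having a bounded number of variables per observed site.

**Technical Preview, Contributions and Outline:**

- In §2, we replace sparsity by a weaker property, *localizability*: $\mathbf J=\mathbf P^{-1}\mathbf Q$ for unknown local matrices $\mathbf P,\mathbf Q$.
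- In §3, we give an algorithm, `quilt`, that backpropagates through any localizable Jacobian. Our main result is Theorem 3.2. For every periodic analytic simulator satisfying (A1)–(A3) below, the Jacobian is localizable almost everywhere, with windows whose size is independent of the lattice size and horizon. Theorem 3.3 removes periodicity, homogeneity and analyticity when the readouts are random.
- In §4, we work through examples. We also show that Theorem 3.2 becomes false if one allows boundaries, allows rules that are only $C^\infty$, or asks for every base point.

**Notation:** $\mathbf D\in\mathbb R^{n\times k}$ holds the directions. The measurements are $\mathbf R=\mathbf J\mathbf D+\mathbf E$, where $\mathbf E$ collects noise and finite-difference error. Norms are Euclidean or spectral.

## 2 The Link between Jacobian Estimation and Elimination

Consider the recurrence $w_t=a_tw_{t-1}+x_t$, $y_t=c_tw_t$, with unknown nonzero coefficients. Its Jacobian is a full triangular matrix, so coloring saves nothing. Eliminating the hidden variable gives

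$$y_t/c_t-a_t\,y_{t-1}/c_{t-1}=x_t .$$

Each of these relations involves three visible numbers. A few random calls reveal all of them at once, and together they determine $\mathbf J$.

To generalize this, fix a family $\mathcal W$ of *windows*. A window $\omega$ consists of a set $X_\omega$ of input coordinates and a set $Y_\omega$ of output coordinates. Its size is $|X_\omega|+|Y_\omega|$.

**Definition 2.1.** *A vector $\mathbf p\in\mathbb R^m$ is* local to $\omega$ *if $\mathbf p$ is supported in $Y_\omega$ and $\mathbf J^T\mathbf p$ is supported in $X_\omega$. The Jacobian is* localizable *if the local vectors span $\mathbb R^m$. We put*

$$\Gamma(\mathbf p)=\min\Big\{\sum_\omega\|\mathbf p_\omega\| : \sum_\omega \mathbf p_\omega=\mathbf p,\ \ \mathbf p_\omega\text{ local to }\omega\Big\},$$

*with $\Gamma(\mathbf p)=\infty$ if there is no such decomposition.*

Equivalently, $\mathbf P\mathbf J=\mathbf Q$ with $\mathbf P$ invertible and each row of $[\mathbf P\ \mathbf Q]$ supported in a window. Sparsity is the case $\mathbf P=\mathbf I$.

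Eliminating hidden variables is classical in systems theory. It has been developed for time-varying systems [9], for multidimensional systems with constant coefficients [17], and over skew polynomial rings [6]. Halás [13] uses such rings for the linearization of nonlinear systems, and we adopt that viewpoint. Reading relations off data matrices is also established practice [15, 19].

Two things remain to be proved. The relations must have a range that does not grow with the lattice. There must also be enough of them to determine $\mathbf J$ on a finite domain. The second point can fail even in the recurrence above: if $c_t=0$ until the last step, $\mathbf J$ is one arbitrary dense row.

## 3 Sensing and Recovery of Localizable Jacobians

The algorithm `quilt` receives the windows and a noise level $\eta\ge0$. We assume that each column of $\mathbf E$, restricted to any $Y_\omega$, has norm at most $\eta$. The noise may be adversarial.

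- `Probe`: Call the blackbox along $k$ independent standard Gaussian directions.
- `Patch`: Given $\mathbf p$, solve the following convex program over $\mathbf p_\omega$ supported in $Y_\omega$ and $\mathbf q_\omega$ supported in $X_\omega$:

$$\min\ \sum_\omega\Big(\tfrac1{\sqrt k}\|\mathbf R^T\mathbf p_\omega-\mathbf D^T\mathbf q_\omega\|+\eta\|\mathbf p_\omega\|\Big)\quad\text{subject to}\quad\sum_\omega\mathbf p_\omega=\mathbf p. \tag{1}$$

- `Stitch`: Return $\widehat{\mathbf g}=\sum_\omega\mathbf q_\omega$.

The same calls serve every $\mathbf p$.

### 3.1 Lattice Simulators

Let $\mathbb T=(\mathbb Z/L)^d$ and $N=L^d$. At step $t$, site $v$ has inputs $x_t(v)\in\mathbb R^a$ and internal variables $w_t(v)\in\mathbb R^h$. A fixed subset of the $h$ components forms the *memory* $s_t(v)$. A fixed subset of $b$ components forms the *output* $y_t(v)$. One step solves

$$F\Big(\big(w_t(v+e),\,s_{t-1}(v+e),\,x_t(v+e)\big)_{e\in\{-1,0,1\}^d}\Big)=0\in\mathbb R^h\qquad\text{for all } v\in\mathbb T. \tag{2}$$

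The blackbox maps $\mathbf x=(x_1,\dots,x_T)$ to $(y_1,\dots,y_T)$. Every call starts from the same $s_0$. Neither $F$ nor $s_0$ is known to the algorithm. We assume the following.

- **(A1) Analyticity.** The memory ranges over a connected real-analytic submanifold $\mathcal M$, and each $x_t$ over a connected open set $\mathcal X$. Both are invariant under translations of $\mathbb T$. The simulator selects a solution $w_t=W(s_{t-1},x_t)$, where $W$ is analytic on $\mathcal M\times\mathcal X$ and commutes with translations. Its memory part $\Phi$ takes values in $\mathcal M$. The rule $F$ is analytic near all arguments that occur.
- **(A2) Well-posedness.** At some point of $\mathcal M\times\mathcal X$, the derivative of the $hN$ equations (2) with respect to $w_t$ is invertible.
- **(A3) Nondegeneracy.** At some point, the differential of $\Phi:\mathcal M\times\mathcal X\to\mathcal M$ is surjective.

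Unknown material coefficients fit this model as memory that is copied from step to step. Sensors on a coarser periodic grid are handled by grouping grid points into sites. A single implicit solve is the case $T=1$.

### 3.2 Theoretical Guarantees

#### 3.2.1 Accuracy of `quilt`

**Theorem 3.1.** *Let $\mathbf J$ be any fixed matrix, let every window have size at most $\lambda$, and let $k\ge\lambda$. Almost surely there is $\mu>0$ such that the following holds for all $\mathbf p$ and all admissible $\mathbf E$. Every feasible point of (1) with objective value $V$ satisfies $\|\widehat{\mathbf g}-\mathbf J^T\mathbf p\|\le V/\mu$. If $\Gamma(\mathbf p)<\infty$, an optimal point satisfies*

$$\|\widehat{\mathbf g}-\mathbf J^T\mathbf p\|\le 2\eta\,\Gamma(\mathbf p)/\mu .$$

*If $k\ge4\big(\sqrt\lambda+\sqrt{2\ln(|\mathcal W|/\delta)}\big)^2$, one can take $\mu=\frac12$ with probability at least $1-\delta$.*

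Thus $\lambda$ exact calls recover a localizable Jacobian. For a noiseless $C^2$ blackbox, $\lambda+1$ function evaluations give error $O(\epsilon)$ as $\epsilon\to0$.

The first inequality assumes nothing about $\mathbf J$. With exact calls, one can therefore enlarge the windows, keeping $k\ge\lambda$, until the objective vanishes. The answer is then almost surely correct.

#### 3.2.2 A constant number of calls

**Theorem 3.2 (main result).** *Suppose a lattice simulator satisfies (A1)–(A3), and put*

$$r=(3h+6d+3)^{2^{d+2}}.$$

*For every horizon $T$ and every $(s_0,\mathbf x)$ outside a proper analytic subset of $\mathcal M\times\mathcal X^T$, the Jacobian is localizable with respect to the space-time windows $(v+[0,r]^d)\times[t-r,t]$. Consequently, at each such point,*

$$k=(a+b)(r+1)^{d+1}$$

*exact Gaussian calls almost surely let `quilt` compute $\mathbf J^T\mathbf p$ for every $\mathbf p$. This number does not depend on $L$, $T$ or $F$.*

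The exceptional set is closed and has measure zero. When $\mathcal M$ is open, components of $s_0$ may also be declared inputs located at time $0$. This adds at most $h(r+1)^d$ to $k$, and covers gradients with respect to initial data and material coefficients.

The proof has two parts. Periodicity and well-posedness give a relation that determines each output from the inputs and earlier outputs, but its range is uncontrolled. A degree bound then shows that *every* relation is a combination of relations of range $r$.

The constant is far too large to be a practical estimate, although the algorithm does not need to know it. Theorem 3.2 also gives no uniform bound on $\Gamma$, and §4.3 shows that none exists.

#### 3.2.3 General geometry with random readouts

Consider a graph on $N$ sites in which every ball of radius $j$ has at most $c_0(j+1)^d$ sites. Each site has $a$ inputs and $h$ internal variables. Suppose the linearized equations are $\mathbf A\dot w=\mathbf B\dot x$, where $\mathbf A$ and $\mathbf B$ couple only equal or adjacent sites. They are otherwise arbitrary, so boundaries and inhomogeneous rules are allowed. The output at $v$ is $c_v^Tw(v)$. Thus $\mathbf J=\mathbf C\mathbf A^{-1}\mathbf B$ with $\mathbf C$ block diagonal.

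**Theorem 3.3.** *Fix such $\mathbf A,\mathbf B$ with $\|\mathbf A\|\le1$ and $\|\mathbf A^{-1}\|\le\kappa$. Let the $c_v\in\mathbb R^h$ be independent standard Gaussian vectors. Almost surely, $\mathbf J$ is localizable with respect to balls of radius $O_{c_0,d}(h\log 2h)$. Hence $O_{c_0,d}\big((a+1)(h\log2h)^d\big)$ exact calls recover it. With probability at least $1-\delta$,*

$$\Gamma(\mathbf p)\le(2\kappa N/\delta)^{C}\|\mathbf p\|\quad\text{for all }\mathbf p,$$

*where $C$ depends only on $c_0,d,h$.*

The three theorems are proved in the Appendix.

## 4 Examples

These examples are worked analytically. We report no numerical experiments.

**4.1. Reaction–diffusion with hidden species:** On a periodic grid, consider the semi-implicit scheme

$$(I+\Delta t\,\mathcal L_c)\,u_t=u_{t-1}+\Delta t\,\big(G(u_{t-1})+x_t\big).$$

Here $u$ has several species and $G$ is an unknown analytic reaction law. The operator $\mathcal L_c$ is the grid Laplacian with unknown positive edge weights $c$. Only the first species is forced, and it alone is observed, on a sublattice of fixed spacing.

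Take $(u,c)$ as memory. The matrix on the left is positive definite, which gives (A1) and (A2). Assumption (A3) holds if $I+\Delta t\,G'$ is invertible somewhere.

For each species, $(I+\Delta t\,\mathcal L_c)^{-1}$ is entrywise positive. Every output therefore depends on all inputs of its own step, and coloring needs at least one call per grid point. Theorem 3.2 needs $O(1)$ exact calls for almost every $(u_0,c,\mathbf x)$.

**4.2. Manipulator dynamics:** The planar arm of [5] has two ends and a fixed readout, so Theorems 3.2 and 3.3 do not cover it. It is nevertheless localizable with small windows, by the usual semiseparable calculation (cf. [9]).

Take $N\ge5$ links with absolute angles $\phi_i$, lengths $l_i$ and masses $m_i>0$. The center of mass of link $i$ lies on the link at distance $c_i\in(0,l_i]$ from its joint. Put $\nu_i=m_ic_i/l_i+\sum_{j>i}m_j$, which is strictly decreasing in $i$. The equations of motion are

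$$a_i\ddot\phi_i+\sum_{j\ne i}l_il_j\nu_{\max(i,j)}\big[\cos(\phi_i-\phi_j)\ddot\phi_j+\sin(\phi_i-\phi_j)\dot\phi_j^2\big]=u_i .$$

Here $u_i$ collects gravity, torques and friction, and depends only on links $i-1,i,i+1$. The blackbox maps angles, velocities and torques to $\ddot\phi$. Linearizing gives $\mathbf J=\mathbf A^{-1}\mathbf B$, where $\mathbf A$ is the mass matrix.

Let $g_i=l_i(\cos\phi_i,\ \sin\phi_i,\ \nu_i\cos\phi_i,\ \nu_i\sin\phi_i)$. In any column of $[\mathbf A\ \mathbf B]$ belonging to link $j$:

- the entries in rows $i\le j-2$ are a fixed linear function of the first two coordinates of $g_i$;
- the entries in rows $i\ge j+2$ are a fixed linear function of the last two.

So if $\alpha$ is supported on five consecutive links and $\sum\alpha_ig_i=0$, then $\mathbf A^T\alpha$ is local to a window of seven links. On the first five links, only the first two coordinates of this sum must vanish. On the last five, only the last two must vanish.

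For almost every configuration, any four consecutive $g_i$ are independent, as one checks at the angles $(0,0,\frac\pi2,\frac\pi2)$. The vectors $\alpha$ with zero sum then span the $(N-4)$-dimensional kernel of $\alpha\mapsto\sum\alpha_ig_i$. The two ends supply the remaining four dimensions.

Hence **28 exact calls** recover the Jacobian for any number of links, at almost every configuration. Finite differencing uses 149 calls on the 50-link arm. The perfectly straight arm is an exceptional configuration for this argument.

**4.3. Necessity of the hypotheses:** A nondegenerate Gaussian vector in $\mathbb R^n$ retains a continuous conditional law after fewer than $n$ adaptive linear measurements. Any algorithm using that few therefore fails to identify it, with probability one.

*Boundaries.* On a path of $N$ sites with a hidden Gaussian coefficient field $c$, use the rule

$$u(v)=u(v-1)+c(v)x(v),\qquad y(v)=y(v+1),$$

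with end conditions $u(0)=0$ and $y(N)=u(N)$. Every output equals $c^Tx$. So $N$ calls are necessary, although the rule in the bulk is homogeneous and polynomial.

*Smooth rules and exceptional points.* On one site, let

$$\xi_t=\xi_{t-1}+1,\qquad u_t=u_{t-1}+G(\xi_t)x_t,\qquad y_t=\psi(\xi_t)u_t,$$

where $G$ is a polynomial of degree $T-1$ with independent Gaussian coefficients. Assumptions (A2) and (A3) hold.

Let $\psi$ be $C^\infty$, zero up to $T-\frac12$ and positive afterwards. For every $\xi_0\in(0,\frac12)$, the Jacobian is a single nondegenerate Gaussian row, so $T$ calls are necessary. If instead $\psi(\xi)=\prod_{j=1}^{T-1}(\xi-j)$, the rule is analytic and the same lower bound holds at $\xi_0=0$.

*Conditioning.* In the last example, take $G=1$ and $T>r+1$. Then $\Gamma(\mathbf e_T)=\infty$ at $\xi_0=0$. A bounded sequence of local decompositions has a subsequence converging to a local decomposition for the limiting Jacobian. Therefore $\Gamma(\mathbf e_T)\to\infty$ as $\xi_0\to0$.

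## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379.

[2] M. Aschenbrenner, A. Leykin. Degree bounds for Gröbner bases in algebras of solvable type. *J. Pure Appl. Algebra*, 2009.

[3] N. Boullé, D. Halikias, S. Otto, A. Townsend. Operator learning without the adjoint. *JMLR*, 2024.

[4] H. Chen, Q. Wang. Adjoint-based gradient estimation using the space-time solutions of unknown conservation law simulations. arXiv:1605.03135.

[5] K. Choromanski, V. Sindhwani. On blackbox backpropagation and Jacobian sensing. *NIPS*, 2017.

[6] F. Chyzak, A. Quadrat, D. Robertz. Effective algorithms for parametrizing linear control systems over Ore algebras. *AAECC*, 2005.

[7] T. Coleman, J. Moré. Estimation of sparse Jacobian matrices and graph coloring problems. *SIAM J. Numer. Anal.*, 1983.

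[8] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[9] P. Dewilde, A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

[10] T. Dubé. The structure of polynomial ideals and Gröbner bases. *SIAM J. Comput.*, 1990.

[11] E. Gallmeier, S. Otto. Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513.

[12] R. Goyal, R. Wang, S. Chakravorty, R. Skelton. Partially-observed decoupled data-based control (POD2C) for complex robotic systems. arXiv:2107.08086.

[13] M. Halás. An algebraic framework generalizing the concept of transfer functions to nonlinear systems. *Automatica*, 2008.

[14] D. Halikias, M. Hochstenbach, A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.

[15] J. Levitt, P.-G. Martinsson. Linear-complexity black-box randomized compression of rank-structured matrices. *SIAM J. Sci. Comput.*, 2024.

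[16] G. Newsam, J. Ramsdell. Estimation of sparse Jacobian matrices. *SIAM J. Algebraic Discrete Methods*, 1983.

[17] U. Oberst. Multidimensional constant linear systems. *Acta Appl. Math.*, 1990.

[18] F. Schäfer, H. Owhadi. Sparse recovery of elliptic solvers from matrix-vector products. arXiv:2110.05351.

[19] J. Willems, P. Rapisarda, I. Markovsky, B. De Moor. A note on persistency of excitation. *Systems Control Lett.*, 2005.

## Appendix

### A. Proof of Theorem 3.1

For a window $\omega$, the vectors $\mathbf J^T\mathbf p_\omega-\mathbf q_\omega$ with the allowed supports form a subspace $\mathcal V_\omega$. It has dimension at most $\lambda$ and does not depend on $\mathbf D$. On an orthonormal basis of $\mathcal V_\omega$, the map $\mathbf D^T$ is a standard Gaussian matrix. Since $k\ge\lambda$, almost surely there is $\mu>0$ with

$$\|\mathbf D^T\mathbf u\|\ge\mu\sqrt k\,\|\mathbf u\|\qquad\text{for all }\omega\text{ and all }\mathbf u\in\mathcal V_\omega .$$

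The least singular value of a standard Gaussian $k\times\lambda$ matrix is at least $\sqrt k-\sqrt\lambda-t$, except with probability $e^{-t^2/2}$ [8, Theorem II.13]. A union bound over the windows gives the claim about $\mu=\frac12$.

The noise assumption gives $\|\mathbf E^T\mathbf p_\omega\|\le\sqrt k\,\eta\|\mathbf p_\omega\|$. Hence

$$\mu\|\mathbf J^T\mathbf p_\omega-\mathbf q_\omega\|\le\tfrac1{\sqrt k}\|\mathbf R^T\mathbf p_\omega-\mathbf D^T\mathbf q_\omega\|+\eta\|\mathbf p_\omega\|.$$

Summing over $\omega$ proves the first inequality. For the second, take a decomposition attaining $\Gamma(\mathbf p)$ and set $\mathbf q_\omega=\mathbf J^T\mathbf p_\omega$. This point is feasible, with objective at most $2\eta\Gamma(\mathbf p)$. ∎

### B. Proof of Theorem 3.2

#### B.1 The linearized equations over a field

Let $\mathcal A$ be the ring of analytic functions of $s_0\in\mathcal M$ and finitely many of $x_1,x_2,\ldots\in\mathcal X$. By connectedness it is an integral domain. Let $K_0$ be its fraction field.

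Translating all arguments by one lattice step defines commuting automorphisms $\sigma_1,\dots,\sigma_d$ of $K_0$. They satisfy $\sigma_i^L=1$ and $\sigma^u[w_t(v)]=w_t(v+u)$. Define also

$$(\tau\varphi)(s_0,x_1,x_2,\dots)=\varphi(\Phi(s_0,x_1),x_2,\dots),$$

so that $\tau[w_t(v)]=w_{t+1}(v)$.

By (A3), the image of $\Phi$ contains an open subset of $\mathcal M$. Hence $\tau$ is injective on $\mathcal A$ and extends to $K_0$. It commutes with the $\sigma_i$. Let $K\supseteq K_0$ be the direct limit of $K_0\xrightarrow{\tau}K_0\xrightarrow{\tau}\cdots$. On the field $K$, the maps $\sigma_i$ and $\tau$ are commuting automorphisms, and still $\sigma_i^L=1$.

Form the skew polynomial rings $\mathcal R=K[z_1,\dots,z_d]$ and $\mathcal S=\mathcal R[\theta]$. The variables commute with each other, and

$$z_ic=\sigma_i(c)z_i,\qquad\theta c=\tau^{-1}(c)\theta\qquad(c\in K).$$

The ring $\mathcal S$ acts on functions $u:\mathbb T\times\mathbb Z_{\le T}\to K$ by

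$$(cz^\alpha\theta^ju)(v,t)=\sigma^v\tau^t(c)\,u(v+\alpha,t-j). \tag{3}$$

Let $\dot x$ be an input perturbation with entries in $K$. Let $\dot w=(\partial w/\partial\mathbf x)\dot x$, and extend both by zero to $t\le0$. Differentiate (2). By homogeneity, the coefficients at $(v,t)$ are obtained from those at $(0,1)$ by applying $\sigma^v\tau^{t-1}$. After multiplying on the left by $z_1\cdots z_d$ to clear negative shifts, we obtain

$$\mathbf M\dot w=\mathbf B\dot x,\qquad\mathbf M=\mathbf A+\mathbf A'\theta. \tag{4}$$

Here $\mathbf A,\mathbf A',\mathbf B$ are matrices over $\mathcal R$ of total degree at most $2d$. So $\mathbf M$ has degree at most $\Delta=2d+1$. Equation (4) holds at all $t\le T$, since both sides vanish for $t\le0$.

We treat one output component at a time and number it $h$. Write $\dot y$ for that component of $\dot w$, and $e_h$ for the corresponding unit row vector. Define the left ideal

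$$\mathcal I=\{P\in\mathcal S:\ Pe_h=Z\mathbf M\text{ for some row vector }Z\in\mathcal S^h\}.$$

Each such pair $(P,Z)$ gives a relation $P\dot y=Z\mathbf B\dot x$ that is free of hidden variables.

#### B.2 One relation of uncontrolled range

Since $\sigma_i^L=1$, the subring $\mathcal O=K[z_1^L,\dots,z_d^L]$ is an ordinary commutative polynomial ring. Let $\mathfrak m$ be its maximal ideal $(z_1^L-1,\dots,z_d^L-1)$.

**Lemma B.1.** *The ideal $\mathcal I$ contains an element $P_*=g+P'\theta$ with $g\in\mathcal O\setminus\mathfrak m$ and $P'\in\mathcal S$.*

*Proof.* As a left $\mathcal O$-module, $\mathcal R^h$ is free with basis $z^ve_i$, where $v\in[0,L)^d$ and $1\le i\le h$. Write $\mathbf A_t=\tau^t(\mathbf A)$ and $\mathbf A'_t=\tau^t(\mathbf A')$, with $\tau$ applied to the coefficients.

Right multiplication by $\mathbf A_t$ is $\mathcal O$-linear. Modulo $\mathfrak m$, its matrix is the derivative of the equations (2) on the torus with respect to $w_t$, up to a permutation of rows. By (A2) and the injectivity of $\tau$, its determinant lies outside $\mathfrak m$. So this map is injective on $\mathcal R^h$ and bijective on the localization $(\mathcal R^h)_{\mathfrak m}$.

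Adjoin $\theta^{-1}$ and consider the $\mathcal O$-modules

$$\mathcal E=\bigoplus_{t\ge0}\mathcal R^h\theta^{-t},\qquad\mathcal E'=\sum_{t\ge1}\mathcal R^h\theta^{-t}\mathbf M,\qquad\mathcal H=(\mathcal E/\mathcal E')_{\mathfrak m}.$$

Call $t$ the level. We have $\theta^{-t}\mathbf M=\mathbf A_t\theta^{-t}+\mathbf A'_t\theta^{-(t-1)}$. By the bijectivity above, every element of level $t\ge1$ is equal in $\mathcal H$ to an element of level $t-1$. Thus $\mathcal H$ is a quotient of $(\mathcal R^h)_{\mathfrak m}$, and is finitely generated over the Noetherian ring $\mathcal O_{\mathfrak m}$.

Let $\mathcal H_j\subseteq\mathcal H$ be the submodule generated by $\mathcal R\theta^{-t}e_h$ for $0\le t\le j$. This ascending chain stabilizes, so $\mathcal H_j=\mathcal H_{j-1}$ for some $j\ge1$. Clearing denominators gives $g_0\in\mathcal O\setminus\mathfrak m$, elements $P_t\in\mathcal R$, and finitely many $Z_t\in\mathcal R^h$ with

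$$\Big(g_0\theta^{-j}+\sum_{0\le t<j}P_t\theta^{-t}\Big)e_h=\Big(\sum_{t\ge1}Z_t\theta^{-t}\Big)\mathbf M .$$

If the largest $t$ with $Z_t\ne0$ exceeded $j$, the right side would have the nonzero component $Z_t\mathbf A_t$ at level $t$. Hence $Z_t=0$ for $t>j$. Multiplying on the left by $\theta^j$ proves the lemma, with $g=\tau^{-j}(g_0)$. ∎

#### B.3 All relations are generated by short ones

The next two lemmas adapt Dubé's cone decomposition method [10]. See [2] for an earlier noncommutative version. We give full proofs because our variables do not commute with the coefficient field.

A *down-set* is a subset of $\mathbb N^\nu$ closed under decreasing coordinates. A *cone* is a set $\alpha+\mathbb N^U$ with $U\subseteq\{1,\dots,\nu\}$. Its *dimension* is $|U|$ and its *degree* is $|\alpha|=\sum\alpha_i$.

**Lemma B.2.** *Every down-set $E$ is a finite disjoint union of cones such that:*

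1. *the degree of each cone of dimension $j$ is less than the number of cones of dimension at least $j$;*
2. *each minimal element of the complement of $E$ has degree at most the total number of cones.*

*Proof.* The complement has finitely many minimal elements by Dickson's lemma. We induct on the sum of their degrees, for all $\nu$ at once. The cases $E=\emptyset$ and $E=\mathbb N^\nu$ are immediate.

Otherwise choose $U$ of maximum size with $\mathbb N^U\subseteq E$, and choose $i\notin U$. With $\mathbf 1_i$ the $i$-th unit vector, split

$$E=E'\sqcup(\mathbf 1_i+E''),\qquad E'=E\cap\{\alpha_i=0\},\qquad E''=\{\alpha:\alpha+\mathbf 1_i\in E\}.$$

We regard $E'$ as a down-set in $\nu-1$ coordinates. By maximality of $U$, some minimal element of the complement has a positive $i$-th coordinate. So the induction parameter is smaller for both $E'$ and $E''$. Combine their decompositions.

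Since $E''\subseteq E$ and $E$ is a down-set, every cone of $E''$ has dimension at most $|U|$. Since $E'\supseteq\mathbb N^U$, some cone of $E'$ has dimension at least $|U|$. This extra cone pays for the unit increase in the degrees of the cones of $E''$, which proves (1).

Let $\alpha$ be a minimal element of the complement of $E$. If $\alpha_i=0$, it is minimal for $E'$. Otherwise $\alpha-\mathbf 1_i$ is minimal for $E''$, and the extra cone again pays for the increase. This proves (2). ∎

**Lemma B.3.** *The left ideal $\mathcal I$ is generated by elements $P_i$ with $P_ie_h=Z_i\mathbf M$, $\deg P_i\le r$ and $\deg Z_i\le r-\Delta$.*

*Proof.* Adjoin a central variable $z_0$. The graded ring $\widetilde{\mathcal S}=\mathcal S[z_0]$ has $\nu=d+2$ variables. Homogenize the rows of $\mathbf M$ to vectors $f_1,\dots,f_h$ of degree $\Delta$. Let $\mathcal N_i$ be the left submodule of $\widetilde{\mathcal S}^h$ generated by $f_1,\dots,f_i$, and let $\mathcal N=\mathcal N_h$.

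Order monomial vectors first by position, with $e_1>\dots>e_h$, and then lexicographically. Left multiplication by a monomial changes coefficients by an automorphism. So the leading monomials of a left submodule are closed under multiplication by monomials. The remaining monomials form a left $K$-basis of the quotient. For $\widetilde{\mathcal S}^h/\mathcal N$, their exponents form down-sets $E_1,\dots,E_h$, one for each position.

Each $\mathcal N_i/\mathcal N_{i-1}$ is a graded quotient of $\widetilde{\mathcal S}$, shifted in degree by $\Delta$. It therefore has a basis indexed by a down-set $E_{h+i}$. Adding dimensions in each degree gives

$$\sum_{i\le h}\sum_{\alpha\in E_i}X^{|\alpha|}+X^\Delta\sum_{i>h}\sum_{\alpha\in E_i}X^{|\alpha|}=\frac h{(1-X)^\nu}.$$

Decompose all $2h$ down-sets by Lemma B.2. For each cone, let $c$ be its codimension. Let $e$ be its degree, increased by $\Delta$ if the cone belongs to some $E_i$ with $i>h$. Multiplying by $(1-X)^\nu$ and substituting $Y=1-X$ yields

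$$\sum_{\text{cones}}(1-Y)^e\,Y^c=h. \tag{5}$$

Let $n_c$ count the cones of codimension $c$, and put $\beta_c=\Delta+n_0+\dots+n_c$. By Lemma B.2(1), every cone of codimension $c$ has $e\le\beta_c$. The constant term of (5) gives $n_0=h$. For $c\ge1$, the coefficient of $Y^c$ gives

$$n_c\le\sum_{j=1}^cn_{c-j}\binom{\beta_{c-j}}j\le\sum_{j=1}^c\beta_{c-j}^{\,j+1}.$$

Put $\gamma=3(h+\Delta)$. We claim that $\beta_c\le\gamma^{2^c}/3$. This holds for $c=0$. For $c\ge1$, induction and the inequality $j+1\le2^j$ give

$$\beta_c=\beta_{c-1}+n_c\le\frac{\gamma^{2^{c-1}}}3+\gamma^{2^c}\sum_{j\ge1}3^{-j-1}\le\frac{\gamma^{2^c}}6+\frac{\gamma^{2^c}}6 .$$

By Lemma B.2(2), every minimal element of the complement of $E_h$ now has degree at most $\beta_\nu\le r$.

For each of these minimal elements, choose a homogeneous member of $\mathcal N$ with that leading exponent in position $h$. By the choice of order, it has the form $\widetilde P_ie_h$. Repeated cancellation of leading terms shows that these vectors generate $\mathcal N\cap\widetilde{\mathcal S}e_h$. By homogeneity, each is a combination of $f_1,\dots,f_h$ with coefficients of degree at most $r-\Delta$.

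Finally, setting $z_0=1$ maps $\mathcal N\cap\widetilde{\mathcal S}e_h$ onto $\mathcal Ie_h$. Indeed, given $Pe_h=Z\mathbf M$, homogenize the entries of $Z$ to a common degree. The resulting element of $\mathcal N$ is homogeneous. Its first $h-1$ components vanish at $z_0=1$, so they vanish identically. The dehomogenized $\widetilde P_i$ are therefore the required generators. ∎

#### B.4 Completion of the proof

For each generator $P_i$ and each $(v,t)$ with $t\le T$, consider the functional

$$\ell_{i,v,t}:\ u\mapsto(P_iu)(v,t)$$

on output arrays supported at times $1,\dots,T$. It is supported in the window $(v+[0,r]^d)\times[t-r,t]$. By (4), its pullback under $\mathbf J$ is $\dot x\mapsto(Z_i\mathbf B\dot x)(v,t)$. Since $\deg(Z_i\mathbf B)\le r$, the pullback is supported in the same window. So $\ell_{i,v,t}$ is a local vector over $K$.

By Lemmas B.1 and B.3, $P_*=\sum_iU_iP_i$ for some $U_i\in\mathcal S$. By (3), the functional $u\mapsto(P_*u)(v,t)$ is then a $K$-linear combination of functionals $\ell_{i,v',t'}$ with $t'\le t$.

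On the torus, each $z_i^L$ acts as the identity. Therefore

$$(P_*u)(v,t)=\sigma^v\tau^t(\bar g)\,u(v,t)+(\text{terms at earlier times}),$$

where $\bar g\in K$ is the nonzero residue of $g$ modulo $\mathfrak m$. By induction on $t$, every coordinate functional of this output component lies in the span of the local vectors. Repeating the argument for each component shows that $\mathbf J$ is localizable over $K$.

It remains to return to real base points. The vectors local to a window are the solutions of a linear system whose coefficients are entries of $\mathbf J$. These entries are analytic on $\mathcal M\times\mathcal X^T$. After Gaussian elimination and clearing denominators, each solution space has a $K$-basis with analytic entries.

Among these basis vectors, choose $m$ that are independent over $K$. Their determinant is a nonzero analytic function. Wherever it does not vanish, they evaluate to a real basis of local vectors. Each window has size at most $(a+b)(r+1)^{d+1}$, so Theorem 3.1 completes the proof. ∎

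If components of $s_0$ are inputs, place their perturbations in the memory components of $\dot w(\cdot,0)$. The right side of (4) at time $0$ becomes $\mathbf A\dot w(\cdot,0)$. This is local in those inputs, with degree at most $2d$, so the proof is unchanged.

### C. Proof of Theorem 3.3

Choose an integer $\ell=O_{c_0,d}(h\log2h)$ such that $hM_0(1-1/h)^\ell<1$, where $M_0=c_0(2\ell+1)^d$. Fix a site $v$, and let $U_j$ be the ball of radius $j$ about it. For $w\in\mathbb R^{hN}$, let $\operatorname{res}(w)$ be the norm of $(\mathbf Aw,\mathbf Cw)$ restricted to $U_{2\ell}$.

For $j=2\ell,2\ell-2,\dots,0$, we maintain a subspace $\mathcal V$ of arrays on $U_j$ and a number $\Lambda$ with three properties:

- the elements of $\mathcal V$ are restrictions of vectors satisfying $\mathbf Aw=0$ on $U_{2\ell}$;
- $\mathcal V$ depends only on the readouts outside $U_j$;
- $\operatorname{dist}(w|_{U_j},\mathcal V)\le\Lambda\operatorname{res}(w)$ for every $w$.

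Initially $\mathcal V$ consists of all such restrictions and $\Lambda=\kappa$. To verify the third property, subtract $\mathbf A^{-1}(1_{U_{2\ell}}\mathbf Aw)$ from $w$.

**One shell.** Let $\Sigma=U_j\setminus U_{j-2}$. Split $w\in\mathcal V$ into its part $w^\circ$ on $U_{j-2}$ and its part $w_\Sigma$ on $\Sigma$, both extended by zero. Locality gives $\mathbf Aw^\circ=-1_{U_{j-1}}\mathbf Aw_\Sigma$. Since $\kappa\ge1$,

$$\|w\|\le2\kappa\|w_\Sigma\|. \tag{6}$$

Put $\vartheta=1/(4\kappa\sqrt{M_0})$ and visit the sites $u\in\Sigma$ in turn. If the map $w\mapsto w(u)$ has norm at least $\vartheta$ on the current $\mathcal V$, *use* the site: replace $\mathcal V$ by the kernel in $\mathcal V$ of $w\mapsto c_u^Tw(u)$. Otherwise skip it. Conditionally on the past, the functional at a used site has norm at least $\vartheta|\zeta|$ for a standard Gaussian $\zeta$. Almost surely, each use lowers the dimension by one.

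Suppose $q$ sites are used. A vector in the final space that vanishes at all used sites has $\|w_\Sigma\|\le\|w\|/(4\kappa)$, so it is zero by (6). At a used site, values lie in $c_u^\perp$. The final dimension is therefore at most $(h-1)q$. Since the dimension fell by $q$, it has been multiplied by at most $1-1/h$.

Projecting onto the new kernel shows that each use preserves the third property if we update

$$\Lambda\ \leftarrow\ \Lambda+\frac{1+\|c_u\|\Lambda}{\vartheta|\zeta|}. \tag{7}$$

Restricting $\mathcal V$ to $U_{j-2}$ completes the step.

**Conclusion.** After $\ell$ shells, $\mathcal V=0$. Hence $\|w(v)\|\le\Lambda\operatorname{res}(w)$ for all $w$. So $w(v)$ is a linear function, of norm at most $\Lambda$, of $(\mathbf Aw,\mathbf Cw)$ on $U_{2\ell}$. Doing this at every site gives matrices $\mathbf H,\mathbf Z$, coupling only sites within distance $2\ell$, with

$$\mathbf I=\mathbf H\mathbf C+\mathbf Z\mathbf A.$$

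It follows that

$$(\mathbf I-\mathbf C\mathbf H)\mathbf J=\mathbf C\mathbf Z\mathbf B,\qquad\mathbf A\mathbf H\mathbf J=\mathbf B-\mathbf A\mathbf Z\mathbf B.$$

Thus the rows of $\mathbf I-\mathbf C\mathbf H$ and of $\mathbf A\mathbf H$ are local to balls of radius $2\ell+2$. They span $\mathbb R^N$, because

$$\mathbf p^T=\mathbf p^T(\mathbf I-\mathbf C\mathbf H)+(\mathbf p^T\mathbf C\mathbf A^{-1})\,\mathbf A\mathbf H. \tag{8}$$

This proves localizability.

For the bound on $\Gamma$, note that there are at most $M_0$ uses for each center $v$. By a union bound and Markov's inequality, with probability at least $1-\delta$, every $|\zeta|$ is at least $\delta/(2NM_0)$ and $\sum_u\|c_u\|^2\le2hN/\delta$. On this event, (7) bounds every $\Lambda$, and hence $\|\mathbf H\|$, by $(2\kappa N/\delta)^{C'}$, where $C'$ depends only on $c_0,d,h$. The decomposition (8) then gives the stated bound. ∎
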